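# On the Price of Kernel Misalignment in Random Network Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random network distillation (RND) with an infinitely wide predictor samples an exact Bayesian posterior when the prior kernel of its errors is aligned with the predictor's neural tangent kernel (NTK). Alignment leaves no freedom in the choice of prior. We ask what is lost when the target encodes a different, smoother prior. For $N$ uniform inputs on the $d$-sphere and kernels with power-law spectra, we prove that the RND variance exceeds the posterior variance of the chosen prior by a factor of at most $1+C(1/d+\ln(2d)/\ln N)$, with $C$ independent of $N$ and $d$. We then identify the leading term. If the prior and the NTK have smoothness orders $a\ge b$, the factor for large $N$ is $1+(a\ln(a/b)-a+b)/d+o(1/d)$. This holds in every region of the sphere and for every input density bounded away from zero. For ReLU networks of any depth, standard RND and deep ensembles therefore match the posterior variance of the network's own prior up to the factor $1+(3\ln 3-2)/d+o(1/d)$. Aligned RND exceeds the same variance by an unbounded factor.

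## 1 Introduction

An uncertainty estimate is easiest to interpret when it is the posterior spread under a known prior. RND [Burda et al., 2019] and deep ensembles [Lakshminarayanan et al., 2017] were not designed in this way, but Zanger et al. [2026] recently connected both to Bayesian inference at infinite width. They show that standard RND reproduces the variance of an ensemble. This variance is not of posterior form, because the initialization is governed by the neural network Gaussian process (NNGP) kernel $\kappa$ and training by the NTK $\Theta$. Building on He et al. [2020], they engineer a target that makes the two kernels agree. The resulting *Bayesian RND* samples the posterior of $\mathcal{GP}(0,\Theta)$ exactly.

Their paper closes by proposing target engineering as a tool for studying priors. The proposal meets an obstacle. A target can encode any Gaussian prior, but the predictor still interpolates with $\Theta$, so the exactness argument covers only multiples of $\Theta$. *If the target encodes some other prior, how far is RND from the posterior of that prior?*

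We answer this question for priors that are at least as smooth as the NTK. Our contributions are:

1. *Posterior equivalence without alignment:* We bound the relative excess variance of RND uniformly in sample size and dimension. The bound vanishes when $d$ and $\ln N/\ln d$ grow, as does the total variation distance to the posterior predictive distribution.
2. *The price of misalignment:* For large samples the relative excess is $(a\ln(a/b)-a+b)/d$ to leading order. It depends on neither the input density nor the region in which it is measured.
3. *Standard RND as a posterior sampler:* For ReLU networks, unmodified RND approximately samples the NNGP posterior, at the price $(3\ln3-2)/d$ for every depth.

## 2 Preliminaries

Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\geq1$, with uniform probability measure $\rho$. Networks receive $\sqrt{d+1}\,x$ and use the NTK parametrization with scales $\sigma_w,\sigma_b$. The training inputs are $\mathcal X=\{x_i\}_{i=1}^N$, and the labels $\mathcal Y$ are noise-free.

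**Random network distillation.** A predictor $u(x;\vartheta_t)$ is fitted by gradient flow to a frozen target $g$ on $\mathcal X$. At infinite width, the error $\epsilon=u-g$ of each head converges to

$$\epsilon_\infty(x)=\epsilon_0(x)-\Theta_{x\mathcal X}\Theta_{\mathcal X\mathcal X}^{-1}\epsilon_0(\mathcal X)\tag{1}$$

[Jacot et al., 2018, Lee et al., 2019, Zanger et al., 2026]. We take (1) as our model. The target $g=u(\cdot;\vartheta_0)-\xi$ with $\xi\sim\mathcal{GP}(0,k)$ gives $\epsilon_0$ any desired kernel $k$. The *RND sampler with prior $k$* returns

$$\tilde f(x)=\Theta_{x\mathcal X}\Theta_{\mathcal X\mathcal X}^{-1}\mathcal Y+\epsilon_\infty(x).$$

Bayesian RND is the case $k=\Theta$. Standard RND, with its error divided by $\sqrt2$, is the case $k=\kappa$. In that case $\tilde f$ has the law of a member of a deep ensemble.

**Gaussian processes on the sphere.** Let $(e_j)_{j\ge1}$ be a real orthonormal basis of spherical harmonics, ordered by degree $|j|$. There are $D_m$ of degree $m$, and $\sum_{|j|=m}e_j(x)^2=D_m$. A *kernel* is a function $h(x,x')=\sum_jh_je_j(x)e_j(x')$ with summable eigenvalues $h_j=\hat h_{|j|}\ge0$. For a finite signed measure $\nu$, put

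$$\|\nu\|_h^2=\iint h\,d\nu\,d\nu=\sum_jh_j\,\nu(e_j)^2 .$$

A *residual* at $x$ for $\mathcal X$ is a measure $\delta_x-\sum_iw_i\delta_{x_i}$. The posterior variance $v_h(x)$ of $\mathcal{GP}(0,h)$ is the minimum of $\|\nu\|_h^2$ over residuals. It decreases when points are added and increases with the eigenvalues of $h$.

Let $\mu_x^{\mathcal X}$ be the minimizer for $h=\Theta$. By (1), the RND sampler has variance

$$r_k(x)=\|\mu_x^{\mathcal X}\|_k^2 .$$

We write $V_h(N)=\mathbb E\,v_h(x)$ and $R_h(N)=\mathbb E\,r_h(x)$ when $x,x_1,\dots,x_N$ are independent and uniform.

**Smoothness orders.** Let $q_m=(m+1)(m+d)/d$. A kernel has *order $a>0$ with constant $A$* if

$$A^{-1}\le(m+1)\,q_m^{a/2}\,D_m\hat h_m\le A\qquad\text{for all }m\ge0.\tag{2}$$

At fixed $d$ this says $\hat h_m\asymp m^{-d-a}$, as for a Matérn kernel of smoothness $a/2$. The form (2) allows one constant to serve all dimensions. The kernel is *regular* if moreover $m^{d+a}\hat h_m$ converges, or equivalently if $h_j\sim c_h\,j^{-1-a/d}$ for some $c_h>0$.

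**Proposition 2.1** (Orders of ReLU kernels). *For a fully connected ReLU network with $L\ge2$ layers and $\sigma_w,\sigma_b>0$, the kernels $\kappa$ and $\Theta$ are regular of orders $3$ and $1$. The constant $A$ does not depend on $d$.*

The exponents are known [Bietti and Bach, 2021, Chen and Xu, 2021]. Appendix B.4 supplies the uniformity in $d$.

## 3 Equivalence of Misaligned Random Network Distillation & Bayesian Posteriors

We first note that comparing variances also controls the mean of the sampler.

**Proposition 3.1** (Excess variance and posterior error). *Let $f\sim\mathcal{GP}(0,k)$ and $\mathcal Y=f(\mathcal X)$. Let $P_x$ be the posterior law of $f(x)$ and $\tilde P_x$ the law of $\tilde f(x)$ given the data, with means $m(x)$ and $\tilde m(x)$. If $v_k(x)>0$, then*

$$\mathbb E_{\mathcal Y}\big(\tilde m(x)-m(x)\big)^2=r_k(x)-v_k(x),\qquad \mathbb E_{\mathcal Y}\,\mathrm{KL}(P_x\|\tilde P_x)=\tfrac12\ln\frac{r_k(x)}{v_k(x)}.$$

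***Proof.*** The function $f-\tilde m$ has the law of $\epsilon_\infty$. It is the sum of $f-m$, which is independent of $\mathcal Y$, and $m-\tilde m$. This gives the first identity. Inserting it into the divergence of two Gaussians gives the second. ∎

Our bound depends on the harmonic degree that $N$ samples resolve. Define

$$N_m=(m+1)\binom{m+d-1}{m},\qquad \ell=\max\{m:N_m\le N\},\qquad \eta=\frac1d+\frac1{\ell+1}.$$

Since $N<N_{\ell+1}\le(2d)^{\ell+1}$, we have $\eta\le 1/d+\ln(2d)/\ln N$.

**Theorem 3.2** (Posterior equivalence without alignment). *Let $k$ and $\Theta$ have orders $a\ge b>0$ with constant $A$, and let $d\ge a-2b$. There is a constant $C=C(a,b,A)$ such that for every $N\ge1$,*

$$C^{-1}\le q_\ell^{a/2}\,V_k(N)\le C,\qquad 1\le\frac{R_k(N)}{V_k(N)}\le1+C\eta,\qquad \mathbb E\,\mathrm{TV}(P_x,\tilde P_x)^2\le C\eta .$$

*The last expectation is over uniform $x$ and $\mathcal X$ and over labels drawn from the prior.*

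***Proof sketch.*** The quantity $R_h$ is linear in $h$ and satisfies $R_h\ge V_h$, with equality at $h=\Theta$. Hence, whenever $t>0$ and $\Theta-th$ is a kernel,

$$\frac{V_{\Theta+th}-V_\Theta}{t}\le R_h\le\frac{V_\Theta-V_{\Theta-th}}{t}.\tag{3}$$

This reduces a misaligned variance to posterior variances of perturbed priors. We show that each of these equals the spectral mass above degree $\ell$, up to relative error $O(\eta)$. The lowest degrees of $k$ are too large to be included in the perturbation. They are controlled by a bound on the squared posterior covariance. See Appendix B.2.

For ReLU networks $a-2b=1$, so every dimension is covered.

**Corollary 3.3** (Standard and Bayesian RND under the network prior). *For the networks of Proposition 2.1 and all $N,d\ge1$,*

$$1\le\frac{R_\kappa(N)}{V_\kappa(N)}\le1+C\eta,\qquad C^{-1}q_\ell\le\frac{R_\Theta(N)}{V_\kappa(N)}\le Cq_\ell ,$$

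*where $C=C(L,\sigma_w,\sigma_b)$. For labels drawn from the NNGP and $\eta\to0$, the total variation distance to the NNGP posterior predictive distribution tends in probability to $0$ for standard RND and deep ensembles, and to $1$ for Bayesian RND.*

The factor $q_\ell$ is at least $\ell+1$, and grows like $N^{2/d}$ at fixed $d$. This is consistent with the exactness of Bayesian RND, whose prior $\mathcal{GP}(0,\Theta)$ belongs to the linearized network. The prior $\mathcal{GP}(0,\kappa)$ is the wide limit of the network itself under standard Gaussian weights [Lee et al., 2018]. For small $\eta$, both versions of RND are thus posterior samplers, and the main effect of alignment is to change the prior.

## 4 The Price of Misalignment

Under uniform inputs, all regions of the sphere are equally familiar. A novelty signal should also be calibrated when some regions are visited far more often than others. We now allow such inputs and compute the leading term of the excess variance.

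**Theorem 4.1** (Price of misalignment). *For $a\ge b>0$ there is $d_0=d_0(a,b)$ such that the following holds for $d\ge d_0$. Let $k$ and $\Theta$ be regular of orders $a$ and $b$. Let $\mathcal X$ be an i.i.d. sample from a density $p$ with respect to $\rho$, with $\inf p>0$. For a measurable set $U$ with $\rho(U)>0$, put*

$$\Lambda_N(U)=\frac{c_k\,d}{a}\int_U\Big(\frac{aNp(x)}{d}\Big)^{-a/d}d\rho(x).$$

*Then, as $N\to\infty$, every limit point of the left-hand sides below satisfies*

$$\frac{\mathbb E\int_Uv_k\,d\rho}{\Lambda_N(U)}=1+O\Big(\frac{\ln d}{d^2}\Big),$$

$$\frac{\mathbb E\int_Ur_k\,d\rho}{\Lambda_N(U)}=1+\frac{a\ln(a/b)-a+b}{d}+O\Big(\frac{\sqrt{\ln d}}{d^{3/2}}\Big).$$

*The implied constants depend only on $a$ and $b$.*

***Proof sketch.*** For uniform inputs, our upper and lower bounds on posterior variances agree up to relative error $O(\ln d/d^2)$. This is accurate enough to read off the $1/d$ term from (3). For general $p$, we show that the average of $r_k$ over a region is insensitive to distant points and to the addition of a small fraction of points. See Appendix B.3.

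The coefficient $a\ln(a/b)-a+b$ is positive for $a>b$, so the term $1/d$ in Theorem 3.2 cannot be improved. The theorem also shows that the RND signal acts as a count-based bonus, proportional to $(Np(x))^{-a/d}$. The target sets the exponent, while the predictor affects only the factor $1+O(1/d)$.

**Corollary 4.2** (A universal constant for ReLU networks). *For the networks of Proposition 2.1, with $p$ and $U$ as above, every limit point as $N\to\infty$ of the ratio of ensemble variance to NNGP posterior variance satisfies*

$$\frac{\mathbb E\int_Ur_\kappa\,d\rho}{\mathbb E\int_Uv_\kappa\,d\rho}=1+\frac{3\ln3-2}{d}+O\Big(\frac{\sqrt{\ln d}}{d^{3/2}}\Big)\qquad(d\ge d_0).$$

*Here $3\ln3-2\approx1.296$, and $d_0$ and the implied constant are absolute.*

## 5 Related Work

The closest results are those of He et al. [2020] and Zanger et al. [2026], who obtain exact posteriors by alignment. He et al. also prove the ordering $v_\kappa\le r_\kappa\le v_\Theta$, and Ciosek et al. [2020] show that fitting random priors overestimates posterior variance. Our results determine the size of these gaps. Jeong et al. [2026] use $r_k$, under the name cross-kernel residual variance, to design targets for novelty detection. Wilson et al. [2026] compare last-layer and NTK priors through their marginal likelihoods.

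In spatial statistics, $r_k$ is the error of kriging with a misspecified covariance. Uniform asymptotic optimality of Matérn kriging requires the correct smoothness [Stein, 1999, Kirchner and Bolin, 2022]. With the wrong smoothness, convergence rates are known in fixed dimension [Tuo and Wang, 2020], but they do not identify the efficiency or its dependence on $d$.

Closed-form predictions of learning curves, also for mismatched kernels, were derived heuristically by Sollich [2002] and Bordelon et al. [2020]. Expanding them formally gives the coefficient of Theorem 4.1. They are not exact in fixed dimension: for Brownian motion on $[0,1]$ they give a posterior variance of $1/(4N)$, while the true asymptotic value is $1/(3N)$. Rigorous versions on the sphere cover $N$ polynomial in $d$ [Ghorbani et al., 2021, Misiakiewicz and Saeed, 2024]. There, rotation-invariant kernels already perform alike when $N$ lies well between consecutive powers of $d$. We borrow from this work the view of high frequencies as a ridge. We avoid its operator-norm concentration of the high-frequency Gram matrix, which nearly coincident inputs destroy when $N\to\infty$ at fixed $d$.

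Several other ingredients have precedents. Lemma B.1 turns the "upper continuous" approximation of Sollich and Halees [2002] into a bound for isotropic kernels. The Jensen step of Lemma B.2 follows Opper and Vivarelli [1999], and the rank bound in Lemma B.4 is in the spirit of Micchelli and Wahba [1981]. The squared kernel of Lemma B.3 is familiar from superconvergence [Schaback, 1999].

## 6 Conclusions

At infinite width and with enough data in high dimension, RND approximately samples the posterior of the prior encoded in its target, provided that this prior has a power-law spectrum and is at least as smooth as the NTK. The remaining error is governed by two smoothness orders and the dimension. This supports target engineering as a way of choosing priors, and it gives standard RND and deep ensembles a quantitative Bayesian interpretation. Whether the same price applies to rougher targets, $a<b$, remains open.

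## A Limitations and Assumptions

We work at infinite width, with converged gradient flow, noise-free labels and isotropic kernels on the sphere. The variance statements hold for all labels. The total variation statements concern one test point and average over labels drawn from the prior. The input density is bounded below, so nothing is claimed outside the support of the data.

The term $\ln(2d)/\ln N$ decays slowly, and we have not optimized constants. Theorem 4.1 lets $N\to\infty$ first and gives no rate in $N$. We report no experiments.

## B Proofs

### B.1 Bounds on Posterior Variances

Inputs are i.i.d. uniform in this subsection. We write $C_n$ for the posterior covariance after $n$ inputs, viewed both as a function and as an operator on $L^2(\rho)$. If all eigenvalues of the prior are positive and $y=x_{n+1}$, then $C_n(y,y)>0$ almost surely and

$$C_{n+1}(x,x')=C_n(x,x')-\frac{C_n(x,y)\,C_n(y,x')}{C_n(y,y)}.\tag{4}$$

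By rotation invariance, $\mathbb E\,C_n(x,x)$ does not depend on the fixed point $x$.

**Lemma B.1** (Upper bound). *Let all $h_j>0$, and let $\lambda>0$ satisfy*

$$\sum_j\ln(1+h_j/\lambda)+\max_j\ln(1+h_j/\lambda)\le N.$$

*Then $V_h(N)\le\sum_j\lambda h_j/(\lambda+h_j)$.*

***Proof.*** Put $c_j(n)=\mathbb E\langle e_j,C_ne_j\rangle=\mathbb E[e_j(y)(C_ne_j)(y)]$, so that $V_h(n)=\sum_jc_j(n)$. Cauchy–Schwarz and (4) give

$$c_j(n)^2\le\mathbb E\frac{(C_ne_j)(y)^2}{C_n(y,y)}\;\mathbb E\big[e_j(y)^2C_n(y,y)\big]=\big(c_j(n)-c_j(n+1)\big)V_h(n).$$

Hence $c_j(n+1)\le c_j(n)/\big(1+c_j(n)/V_h(n)\big)$.

Let $G(\tau)=\sum_j\ln(1+\tau h_j)$ and $F=G'$. Define $\tau_0=0$ and $\tau_{n+1}=\tau_n+1/F(\tau_n)$. By induction, $c_j(n)\le h_j/(1+\tau_nh_j)$ and $V_h(n)\le F(\tau_n)$. Since $F$ decreases,

$$G(\tau_{n+1})-G(\tau_n)\ge\frac{F(\tau_{n+1})}{F(\tau_n)}\ge1+\ln\frac{F(\tau_{n+1})}{F(\tau_n)}.$$

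Sum over $n<N$ and use $F(\tau)\ge F(0)/(1+\tau\max_jh_j)$. This yields $G(\tau_N)+\ln(1+\tau_N\max_jh_j)\ge N$. Therefore $\tau_N\ge1/\lambda$ and $V_h(N)\le F(1/\lambda)$. ∎

**Lemma B.2** (Lower bound). *Let $T$ consist of all indices above some degree, with $\sigma^2=\sum_{j\in T}h_j>0$. Let $0<\delta<1$, $\lambda=(1-\delta)\sigma^2/N$ and $Z=\sum_{j\in T}(h_j/\lambda)^2$. For every nonempty index set $I$,*

$$V_h(N)\ge\sum_{j\in I}\frac{\lambda h_j}{\lambda+h_j}-\frac Z\delta\,\sup_{j\in I}h_j .$$

***Proof.*** Let $\Phi$ be the $N\times\infty$ matrix with columns $\Phi_j=\sqrt{h_j}\,e_j(\mathcal X)$, and let $Q$ project onto its row space. The variance $v_h(x)$ is the squared distance of $(\sqrt{h_j}e_j(x))_j$ from this space, so

$$V_h(N)=\sum_jh_j\,(1-\mathbb EQ_{jj}).\tag{5}$$

The matrix $H_T=\sum_{j\in T}\Phi_j\Phi_j^\top$ has diagonal entries $\sigma^2$. Its other entries have second moment $\sum_{j\in T}h_j^2$. Put $s=N\lambda$ and let $W=(s\,\mathrm{Id}-H_T)_+$ be the positive part. Applying $(s-z)_+\le(z-\sigma^2)^2/(4\delta\sigma^2)$ to the eigenvalues of $H_T$ gives

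$$\frac{\mathbb E\operatorname{tr}W}{s}\le\frac{1-\delta}{4\delta}\,Z.$$

Let $H=\Phi\Phi^\top+W$, so that $H\succeq s\,\mathrm{Id}+\sum_{j\notin T}\Phi_j\Phi_j^\top$. The operator $Q'=\Phi^\top H^{-1}\Phi$ has norm at most one and range inside that of $Q$. Thus

$$Q'\preceq Q,\qquad \operatorname{tr}(Q-Q')\le\operatorname{tr}(H^{-1}W)\le\frac{\operatorname{tr}W}{s}.$$

For $j\notin T$ we have $Q'_{jj}\le|\Phi_j|^2/(s+|\Phi_j|^2)$. Since $\mathbb E|\Phi_j|^2=Nh_j$, Jensen's inequality gives $\mathbb EQ'_{jj}\le h_j/(\lambda+h_j)$. For $j\in T$ we have

$$\mathbb EQ'_{jj}\le \frac{h_j}{\lambda}\le \frac{h_j}{\lambda+h_j}+\Big(\frac{h_j}{\lambda}\Big)^2.$$

Altogether $1-\mathbb EQ_{jj}\ge\lambda/(\lambda+h_j)-z_j$, where $z_j\ge0$ and $\sum_jz_j\le Z+\frac{1-\delta}{4\delta}Z\le Z/\delta$. Use this in (5) for $j\in I$, and drop the other terms, which are nonnegative. ∎

Let $\Theta^2$ be the kernel with eigenvalues $\Theta_j^2$, and let $C_{\mathcal X}$ be the posterior covariance of $\mathcal{GP}(0,\Theta)$. Since $C_{\mathcal X}(x,y)=\sum_j\Theta_j\mu^{\mathcal X}_x(e_j)e_j(y)$, we have

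$$\int\|\mu_x^{\mathcal X}\|_{\Theta^2}^2\,d\rho(x)=\operatorname{tr}C_{\mathcal X}^2 .$$

This quantity decreases when points are added, because $C_{\mathcal X}$ decreases in the semidefinite order.

**Lemma B.3** (Squared covariance). *If all $\Theta_j>0$ and $N\ge3n$, then $R_{\Theta^2}(N)\le V_\Theta(n)^2/(n+1)$.*

***Proof.*** Write $v_i(x)=C_i(x,x)$. Let $x$ be an independent uniform point and $y=x_{i+1}$. Using $2\le v_i(x)/v_i(y)+v_i(y)/v_i(x)$, the symmetry of $x$ and $y$, and (4),

$$\mathbb E\operatorname{tr}C_i^2\le\mathbb E\Big[v_i(x)\frac{C_i(x,y)^2}{v_i(y)}\Big]=\mathbb E\big[v_i(x)\big(v_i(x)-v_{i+1}(x)\big)\big]\le\mathbb E\big[v_i(x)^2-v_{i+1}(x)^2\big].$$

Summing over $2n\le i\le3n$ gives $(n+1)\,\mathbb E\operatorname{tr}C_{3n}^2\le\mathbb E\,v_{2n}(x)^2$.

Split the first $2n$ inputs into two halves. Then $v_{2n}(x)^2$ is at most the product of the posterior variances given each half. For fixed $x$ these are independent, each with mean $V_\Theta(n)$. ∎

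### B.2 Posterior Equivalence

Here $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $a,b,A$. From $D_m=\binom{m+d-1}{m}+\binom{m+d-2}{m-1}$ for $m\geq1$, and $D_0=1$, we get $N_m\le(m+1)D_m\le2N_m$. A kernel of order $a$ thus has $\hat h_m\asymp q_m^{-a/2}/N_m$.

Direct calculation gives $N_{m+1}/N_m=(m+2)(m+d)/(m+1)^2\ge1+d/(m+1)$. For $m\le m'$ we therefore have

$$\frac{N_{m'}}{N_m}\ge\prod_{i=m+1}^{m'}\Big(1+\frac di\Big)\ge\frac{m'+1}{m+1},\qquad \frac{m'+1}{m+1}\le\frac{q_{m'}}{q_m}\le\Big(\frac{m'+1}{m+1}\Big)^2.\tag{6}$$

Call a degree $m$ *low* if $m+1\le(\ell+1)/2$. We will use the two sums

$$\sum_{m>\ell}\frac{N}{(m+1)N_m}\le\eta,\qquad\sum_{m\le\ell}\frac{\sqrt{N_m/N}}{m+1}\le12\eta .\tag{7}$$

The first telescopes, since (6) gives $\frac1{(m+1)N_m}\le\eta\big(\frac1{N_m}-\frac1{N_{m+1}}\big)$ for $m>\ell$.

For the second, put $\zeta=\frac{\ell+1}{\ell+1+d}=1-\frac1{(\ell+1)\eta}$. By (6), $N_m/N\le\zeta^{\ell-m}$ for $m\le\ell$. The degrees that are not low contribute at most $\frac{2}{(\ell+1)(1-\sqrt\zeta)}\le4\eta$. If $m_1$ is the largest low degree, then $N_m\le N_{m_1}\frac{m+1}{m_1+1}$ for $m\le m_1$. The low degrees thus contribute at most $2\sqrt{N_{m_1}/N}\le2e^{-1/(4\eta)}\le8\eta$.

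**Lemma B.4** (Posterior variance and spectral tail). *Let $h$ have order $a$. Let $h^>$ be its part of degree above $\ell$, and put $S_h=\sum_{|j|>\ell}h_j$ and $M=q_\ell^{-a/2}$. Then $S_h\asymp M\asymp V_h(N)$, and*

$$S_h-C\eta M\le V_{h^>}(N)\le V_h(N)\le V_h(\lfloor N/3\rfloor)\le S_h+C\eta M .$$

***Proof.*** By (2) and (6), the mass of $h$ above any degree $\ell'$ is $\asymp q_{\ell'}^{-a/2}$. In particular $S_h\asymp M$. Since $\operatorname{tr}Q\le N$, (5) gives

$$V_h(N)\ge\sum_{|j|>\ell'}h_j-N\sup_{|j|>\ell'}h_j\ge q_{\ell'}^{-a/2}\Big(\frac1C-\frac{CN}{N_{\ell'}}\Big).$$

Take $\ell'+1=C'(\ell+2)$ with $C'$ a large integer constant. Then $N_{\ell'}>C'N$ and $q_{\ell'}\asymp q_\ell$ by (6), so $V_h(N)\gtrsim M$.

Put $\lambda_0=M/N$ and $\gamma=1/(2+2a)$. For $m>\ell$ we have $\hat h_m/\lambda_0\lesssim N/N_m\le1$. For $m\le\ell$, (6) gives $1\lesssim\hat h_m/\lambda_0\lesssim(N/N_m)^{1+a}$. With (7) we obtain

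$$\sum_{|j|>\ell}\frac{h_j^2}{\lambda_0}\lesssim\eta M,\qquad\#\{j:|j|\le\ell\}\lesssim\sum_{|j|\le\ell}\Big(\frac{h_j}{\lambda_0}\Big)^\gamma\lesssim\eta N.\tag{8}$$

For the lower bound, apply Lemma B.2 to $h^>$ with $I=T=\{j:|j|>\ell\}$ and $\delta=1/2$. Then $\lambda\asymp\lambda_0$, and the claim follows from $\lambda h_j/(\lambda+h_j)\ge h_j-h_j^2/\lambda$ and (8).

The upper bound is trivial for $N\le2$, where $\eta M\asymp1$. For $N\ge3$ take $\lambda=C_1\lambda_0$ with $C_1\geq1$. By (8) and $\eta\le2$,

$$\sum_j\ln(1+h_j/\lambda)\le\frac1\gamma\sum_{|j|\le\ell}(h_j/\lambda)^\gamma+\frac{S_h}\lambda\lesssim C_1^{-\gamma}N .$$

For a large constant $C_1$ the sum is at most $N/10\le\frac12\lfloor N/3\rfloor$. Lemma B.1 then gives $V_h(\lfloor N/3\rfloor)\le S_h+\lambda\,\#\{j:|j|\le\ell\}\le S_h+C\eta M$. ∎

#### B.2.1 Proof of Theorem 3.2

The first claim is part of Lemma B.4. Write $k=k^{\rm lo}+k^{\rm hi}$, where $k^{\rm lo}$ carries the low degrees.

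*Degrees that are not low.* Here $q_m\ge q_\ell/4$ and $\hat k_m/\hat\Theta_m\asymp q_m^{-(a-b)/2}$. Choose $t=c\,q_\ell^{(a-b)/2}$ with a small constant $c$, so that $tk^{\rm hi}_j\le\Theta_j/2$ for all $j$. Then $\Theta-tk^{\rm hi}$ has order $b$ with constant $2A$. By (3) and Lemma B.4,

$$R_{k^{\rm hi}}\le\frac{S_\Theta-(S_\Theta-tS_k)+C\eta\,q_\ell^{-b/2}}{t}\le S_k+C\eta\,q_\ell^{-a/2}.$$

*Low degrees.* Lemmas B.3 and B.4 give $R_{\Theta^2}\lesssim q_\ell^{-b}/N$. Hence

$$R_{k^{\rm lo}}\le R_{\Theta^2}\max_{m\text{ low}}\frac{\hat k_m}{\hat\Theta_m^2}\lesssim q_\ell^{-a/2}\max_{m\text{ low}}\frac{N_m}{N_\ell}\Big(\frac{q_\ell}{q_m}\Big)^{a/2-b}.$$

Let $s=\max(0,\lceil a-2b\rceil)$, so that $s\le d$. We have $(\frac{\ell+1}{m+1})^s\le s!\prod_{i=m+1}^\ell(1+s/i)$. By (6), the last maximum is therefore at most

$$s!\max_{m\text{ low}}\prod_{i=m+1}^\ell\frac{i+s}{i+d}\le s!\Big(1-\frac{d-s}{\ell+1+d}\Big)^{(\ell+1)/2}\le s!\exp\Big(-\frac{d-s}{2d\eta}\Big).$$

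If $d\ge2s$, this is at most $s!\,e^{-1/(4\eta)}\lesssim\eta$. If $d<2s$, it is at most $s!\lesssim\eta$, because $\eta>1/(2s)$.

Adding the two parts and using Lemma B.4 gives $0\le R_k-V_k\lesssim\eta V_k$.

*Total variation.* Pointwise, $v_{k^>}\le v_k$ and $v_{k^>}\le S_k$. Markov's inequality for $S_k-v_{k^>}$ gives

$$\mathbb P\big(v_k(x)<S_k/2\big)\lesssim\eta.\tag{9}$$

Outside this event, Pinsker's inequality and Proposition 3.1 give

$$\mathbb E_{\mathcal Y}\mathrm{TV}(P_x,\tilde P_x)^2\le\frac14\ln\frac{r_k}{v_k}\le\frac{r_k-v_k}{2S_k}.$$

Taking expectations completes the proof. ∎

#### B.2.2 Proof of Corollary 3.3

Since $R_\Theta=V_\Theta$, all claims but the last follow from Theorem 3.2. For the last, apply (9) to $\Theta$ and Markov's inequality to $v_\kappa$. As $S_\Theta/V_\kappa\asymp q_\ell\ge1/\eta$, the ratio $v_\Theta(x)/v_\kappa(x)$ tends to infinity in probability. The total variation distance between Gaussians with diverging variance ratio tends to one, whatever their means. ∎

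### B.3 Proof of Theorem 4.1

Put $\alpha=a/d$ and $\beta=b/d$. Rescaling the kernels, we assume $c_k=c_\Theta=1$. We take $d$ large in terms of $a$ and $b$. In particular, $\alpha\le1/2$ and $d^{4\alpha}\le2$.

#### B.3.1 Uniform inputs

In this part, $O(\cdot)$ depends only on $a$ and $b$, and limits are taken as $N\to\infty$ at fixed $d$.

Put $J=\beta N$, $\bar\Theta=J^{1+\beta}\Theta$ and $\bar k=J^{1+\alpha}k$. Split $\bar k=\bar k^{\rm lo}+\bar k^{\rm hi}$ at the index $d^{-4}J$. Such cutoffs are rounded to whole degrees, which changes them by a factor $1+o(1)$. For $|t|\le1/4$ we consider the following two kernels.

| $h$ | profile $h_\infty(s)$ | $S=\int_1^\infty h_\infty$ | $B$ | $\gamma$ |
|---|---|---|---|---|
| $\bar\Theta+t\bar k^{\rm hi}$ | $s^{-1-\beta}+ts^{-1-\alpha}\mathbf 1\{s\ge d^{-4}\}$ | $1/\beta+t/\alpha$ | $1+t$ | $\beta$ |
| $\bar k$ | $s^{-1-\alpha}$ | $1/\alpha$ | $1$ | $\alpha$ |

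Since $\bar k^{\rm hi}_j\le(2+o(1))\bar\Theta_j$ uniformly in $j$, all eigenvalues of $h$ are positive for large $N$. We have $h_{\lceil sJ\rceil}\to h_\infty(s)$ almost everywhere, and $h_{\lceil sJ\rceil}$ is bounded by a multiple of $s^{-1-\gamma}$ that does not depend on $N$. By dominated convergence, the sums in Lemmas B.1 and B.2, divided by $J$, converge to the corresponding integrals.

In both cases $\lambda_0=\beta S$ lies between positive constants, and

$$h_\infty(s)\le\tfrac32s^{-1-\gamma}\quad(s>0),\qquad\big|\ln\big(s\,h_\infty(s)/B\big)\big|\le\alpha|\ln s|\quad(s\ge d^{-4}).\tag{10}$$

We claim that every limit point of $V_h(N)/J$ equals

$$S+B\ln(\lambda_0/B)+O(\ln d/d).\tag{11}$$

*The integral.* For $\lambda_0/2\le\lambda\le2\lambda_0$, put $\mathcal F(\lambda)=\int_0^\infty\frac{\lambda h_\infty}{\lambda+h_\infty}ds$. Then

$$\mathcal F(\lambda)-S=\int_0^1\frac{\lambda h_\infty}{\lambda+h_\infty}\,ds-\int_1^\infty\frac{h_\infty^2}{\lambda+h_\infty}\,ds .$$

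With $B/s$ in place of $h_\infty$, the right side equals $B\ln(1+\lambda/B)-B\ln(1+B/\lambda)=B\ln(\lambda/B)$. The derivatives of the two integrands with respect to $\ln h_\infty$ are at most $\lambda$ and $2h_\infty^2/\lambda$. By (10), the replacement costs

$$O\Big(d^{-4}+\alpha\int_0^1|\ln s|\,ds+\alpha\int_1^\infty s^{-2}\ln s\,ds\Big).$$

Thus $\mathcal F(\lambda)=S+B\ln(\lambda/B)+O(1/d)$.

*Upper bound.* We have $\int_0^\infty\ln(1+h_\infty/\lambda)\,ds\le S/\lambda+O(1)$. For $\lambda_+=\lambda_0(1+C_1/d)$ with a large constant $C_1$, this is strictly less than $1/\beta=N/J$. The maximum in Lemma B.1 is $o(J)$. Hence $\limsup V_h/J\le\mathcal F(\lambda_+)$.

*Lower bound.* Apply Lemma B.2 with $\delta=1/d$, $T=\{j>d^3J\}$ and $I=\{j>J/d\}$. By (10), $\sigma^2/J\to S-O(\ln d)$, so $\lambda\to\lambda_-=\lambda_0-O(\ln d/d)$. Also $\lim Z/J=O(d^{-3})$, and $\sup_Ih_j\le4d$ for large $N$. The indices outside $I$ account for at most $\lambda_-/d$ of $\mathcal F(\lambda_-)$. Hence $\liminf V_h/J\ge\mathcal F(\lambda_-)-O(1/d)$, which proves (11).

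*The RND variance.* For the first kernel, the main term of (11) is

$$\psi(t)=\frac1\beta+\frac t\alpha+(1+t)\ln\frac{1+tb/a}{1+t}.$$

It satisfies $\psi'(0)=1/\alpha+b/a-1$ and $\psi''=O(1)$. Apply (3) to $\bar\Theta$ and $\bar k^{\rm hi}$ with $t=\sqrt{\ln d/d}$. It follows that every limit point of $R_{\bar k^{\rm hi}}/J$ is

$$\psi'(0)+O\Big(t+\frac{\ln d}{td}\Big)=\frac1\alpha+\frac ba-1+O\big(\sqrt{\ln d/d}\big).$$

For the remaining part,

$$\limsup\max_j\frac{\bar k^{\rm lo}_j}{\bar\Theta_j^2}\le d^{-4(1+2\beta-\alpha)}\le d^{-2}.$$

Formula (11) with $t=0$, applied at sample size $\lfloor N/3\rfloor$ and rescaled, gives $\limsup V_{\bar\Theta}(\lfloor N/3\rfloor)/J=O(d)$. Lemma B.3 then gives $\limsup R_{\bar\Theta^2}/J=O(d^2\beta)=O(d)$. Therefore $\limsup R_{\bar k^{\rm lo}}/J=O(1/d)$.

*Conclusion.* For the second kernel, (11) reads $1/\alpha+\ln(b/a)+O(\ln d/d)$. Undoing the scaling, and in the sense of limit points,

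$$\alpha J^\alpha V_k=1-\alpha\ln\frac ab+O\Big(\frac{\ln d}{d^2}\Big),\qquad\alpha J^\alpha R_k=1+\frac{b-a}d+O\Big(\frac{\sqrt{\ln d}}{d^{3/2}}\Big).$$

Multiplying by $(\alpha N/J)^\alpha=1+\alpha\ln(a/b)+O(d^{-2})$ proves the theorem for $p=1$ and $U=\mathbb S^d$.

#### B.3.2 General densities and regions

Constants may now depend on $d$ and the kernels. We show that every limit point of

$$\frac{N^\alpha\,\mathbb E\int_Ur_k\,d\rho}{\int_Up^{-\alpha}\,d\rho}\tag{12}$$

lies between $\liminf N^\alpha R_k(N)$ and $\limsup N^\alpha R_k(N)$. The corresponding statement for $v_k$ is the special case $\Theta=k$. Together with B.3.1, these statements prove the theorem.

For a random family of measures $\nu=(\nu_x)$ and a measurable set $E$, define three seminorms by

$$|\nu|_0^2=N^{\beta}\,\mathbb E\!\int_E\|\nu_x\|_\Theta^2\,d\rho,\qquad|\nu|_1^2=N^{\alpha}\,\mathbb E\!\int_E\|\nu_x\|_k^2\,d\rho,\qquad|\nu|_2^2=N^{1+2\beta}\,\mathbb E\!\int_E\|\nu_x\|_{\Theta^2}^2\,d\rho .$$

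We have $k_j\asymp\Theta_j^{1+\omega}$ with $\omega=(\alpha-\beta)/(1+\beta)\in[0,1)$. Hölder's inequality gives

$$|\nu|_1\le C\,|\nu|_0^{1-\omega}\,|\nu|_2^{\omega}.\tag{13}$$

Call a sequence of random finite sets *rich* if, for some $c>0$ and conditionally on an event of probability $1-O(e^{-cN})$, the set contains $\lfloor cN\rfloor$ i.i.d. uniform points. Samples from $p$ are rich, since $p$ is a mixture with a uniform component of weight $\inf p$. For rich $\mathcal X$, monotonicity, the bound $V_\Theta(n)=O(n^{-\beta})$, Lemma B.3 and (13) give

$$|\mu^{\mathcal X}|_0^2\le C\rho(E),\qquad|\mu^{\mathcal X}|_2\le C,\qquad|\mu^{\mathcal X}|_1^2\le C\rho(E)^{1-\omega}.\tag{14}$$

Since $\mu_x^{\mathcal X}$ is the point of least norm in an affine space, every residual $\nu$ at $x$ for $\mathcal X$ satisfies

$$\|\nu-\mu^{\mathcal X}_x\|_\Theta^2=\|\nu\|_\Theta^2-\|\mu^{\mathcal X}_x\|_\Theta^2.\tag{15}$$

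*Step 1: adding few points.* Let $\mathcal X\subset\mathcal X'$, with $\mathcal X$ rich and $\mathbb E\,\#(\mathcal X'\setminus\mathcal X)\le\delta N$. The operator $C_{\mathcal X}-C_{\mathcal X'}$ lies between $0$ and $C_{\mathcal X}$ and has rank at most $\#(\mathcal X'\setminus\mathcal X)$. By (15) and Cauchy–Schwarz,

$$|\mu^{\mathcal X}-\mu^{\mathcal X'}|_0^2\le N^\beta\,\mathbb E\operatorname{tr}(C_{\mathcal X}-C_{\mathcal X'})\le N^\beta\big(\delta N\,\mathbb E\operatorname{tr}C_{\mathcal X}^2\big)^{1/2}\le C\sqrt\delta .$$

By (13) and (14), $|\mu^{\mathcal X}-\mu^{\mathcal X'}|_1\le C\delta^{(1-\omega)/4}$.

*Step 2: changing distant points.* Let $E$ be compact, and let two rich sets $\mathcal X,\mathcal X'$ coincide in a fixed open set $\mathcal O\supset E$. We show that $|\mu^{\mathcal X}|_1-|\mu^{\mathcal X'}|_1\to0$.

Choose a smooth function $0\le\chi\le1$, supported in $\mathcal O$ and equal to one on $E$. Multiplication by $\chi$ is bounded on every Sobolev space $H^s(\mathbb S^d)$, and the commutator $[(1-\Delta)^{-s/2},\chi]$ has order $-s-1$ [Taylor, 1981]. Hence

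$$\|\chi\nu\|_{\Theta^2}\le C\|\nu\|_{\Theta^2},\qquad\|\chi\nu\|_{H^{-s}}\le\|\nu\|_{H^{-s}}+C\|\nu\|_{H^{-s-1}}.$$

By regularity, the eigenvalues of $h\in\{\Theta,k\}$ are asymptotically proportional to those of $(1-\Delta)^{-s}$, with $s=(d+b)/2$ or $s=(d+a)/2$. Any finite set of degrees is controlled by $\|\cdot\|_{\Theta^2}$. So for every $\varepsilon>0$,

$$\|\chi\nu\|_h^2\le(1+\varepsilon)\|\nu\|_h^2+C_\varepsilon\|\nu\|_{\Theta^2}^2 .$$

Since $\beta\le\alpha<1+2\beta$, (14) yields $|\chi\mu^{\mathcal X'}|_i\le|\mu^{\mathcal X'}|_i+o(1)$ for $i=0,1$.

For $x\in E$, the measure $\chi\mu_x^{\mathcal X'}$ is a residual at $x$ for $\mathcal X$. By (15),

$$|\chi\mu^{\mathcal X'}-\mu^{\mathcal X}|_0^2\le|\mu^{\mathcal X'}|_0^2-|\mu^{\mathcal X}|_0^2+o(1).$$

Adding the same inequality with the sets exchanged shows that the left side tends to zero. By (13), $|\chi\mu^{\mathcal X'}-\mu^{\mathcal X}|_1\to0$ as well. Thus $|\mu^{\mathcal X}|_1\le|\mu^{\mathcal X'}|_1+o(1)$, and symmetry gives the claim.

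*Step 3: piecewise constant densities.* Suppose $p=p_i$ on finitely many disjoint open sets $\mathcal O_i$ that cover the sphere up to a null set. Let $E\subset U\cap\mathcal O_i$ be compact.

A sample of size $N$ and a Poisson process of intensity $Np\,d\rho$ can be realized as initial segments of one i.i.d. sequence. Their lengths differ by $O(\sqrt N)$ in mean, and the shorter segment is rich. By Step 1, exchanging them changes $|\mu^{\mathcal X}|_1$ by $o(1)$. Poisson processes of intensities $Np\,d\rho$ and $Np_i\,d\rho$ can be coupled to coincide in $\mathcal O_i$, so Step 2 allows us to pass to the latter. Using Step 1 again, and then rotation invariance,

$$N^\alpha\,\mathbb E\int_Er_k\,d\rho=\rho(E)\,N^\alpha R_k(\lfloor p_iN\rfloor)+o(1).$$

Sum over $i$ and let the compact sets exhaust $U$ in measure. The remainder is uniformly small by (14). This proves the claim about (12) for such $p$.

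*Step 4: general densities.* Averaging $p$ over fine partitions gives piecewise constant densities $\tilde p\ge\inf p$ with $\|p-\tilde p\|_{L^1}\le\delta$, for any $\delta>0$. Samples from $p$ and $\tilde p$ can be coupled to differ in at most $\delta N$ positions on average. Compare each sample with their union by Step 1, whose constant depends on the densities only through $\inf p$. As $\delta\to0$, the resulting error vanishes uniformly in $N$, and $\int_U\tilde p^{-\alpha}d\rho\to\int_Up^{-\alpha}d\rho$. ∎

### B.4 Proof of Proposition 2.1

We use singularity analysis, as do Chen and Xu [2021]. Let $z=x\cdot x'$ and

$$\varphi(z)=\frac{\sqrt{1-z^2}+z(\pi-\arccos z)}{\pi}.$$

The standard ReLU recursions start from $\kappa^{(1)}=\Theta^{(1)}=\sigma_b^2+\sigma_w^2z$. With $\varrho_l=\kappa^{(l)}/\kappa^{(l)}(1)$ they read

$$\kappa^{(l+1)}=\sigma_b^2+\tfrac{\sigma_w^2}2\kappa^{(l)}(1)\,\varphi(\varrho_l),\qquad\Theta^{(l+1)}=\kappa^{(l+1)}+\tfrac{\sigma_w^2}2\varphi'(\varrho_l)\,\Theta^{(l)}.$$

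They do not involve $d$.

*Taylor coefficients.* The function $\varphi$ has nonnegative Taylor coefficients, infinitely many of them positive. The first two coefficients of $\varrho_1$ are positive. By induction, all coefficients of $\kappa^{(l)}$ and $\Theta^{(l)}$ are positive for $l\ge2$. Moreover, $|\varrho_l|<1$ on the closed unit disc except at $z=1$.

The function $\varphi$ is analytic off $(-\infty,-1]\cup[1,\infty)$, and

$$\varphi(1-w)=1-w+\tfrac{2\sqrt2}{3\pi}w^{3/2}+O(|w|^{5/2}),\qquad\varphi'(1-w)=1-\tfrac{\sqrt2}\pi w^{1/2}+O(|w|^{3/2}).$$

Put $w=1-z$. By induction, both kernels are analytic on $\{|z|<1+\varepsilon,\ |\arg w|<3\pi/4\}$ for some $\varepsilon>0$, with

$$\varrho_l=1-c_lw+c_l'w^{3/2}+O(|w|^2),\qquad\Theta^{(l)}=\Theta^{(l)}(1)-c_l''w^{1/2}+O(|w|).$$

Here $c_l>0$ for all $l$, and $c_l',c_l''>0$ for $l\ge2$. In the induction step, $\varrho_l$ avoids the cuts of $\varphi$ near $z=1$ by its expansion, and elsewhere by compactness after shrinking $\varepsilon$.

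On such a domain, a remainder $O(|w|^s)$ has $i$-th Taylor coefficient $O(i^{-s-1})$ [Flajolet and Odlyzko, 1990]. The coefficients of $h=\kappa$ and $h=\Theta$ are therefore asymptotic to positive multiples of those of $h^\circ=(1-z)^\nu/\Gamma(-\nu)$, with $\nu=3/2$ and $\nu=1/2$ respectively.

*Eigenvalues.* The kernel $z^i$ has nonnegative eigenvalues, which vanish above degree $i$. Thus $\hat h_m$ is a nonnegative combination of the Taylor coefficients with $i\ge m$. It follows that $\hat h_m/\hat h^\circ_m$ converges to a positive constant as $m\to\infty$, uniformly in $d$. For $m\ge2$, the Funk–Hecke and Rodrigues formulas give

$$D_m\hat h^\circ_m=\frac{2^\nu}{\Gamma(-\nu)^2}\,\frac{\Gamma(\nu+d/2)}{\Gamma(d/2)}\,\frac{\Gamma(m-\nu)}{m!}\,\frac{(2m+d-1)\,\Gamma(m+d-1)}{\Gamma(m+d+\nu)}\asymp\frac{q_m^{-\nu}}{m+1},$$

with absolute constants. This proves regularity, and it proves (2) with $a=2\nu$ for $m\ge m_0$, where $m_0$ does not depend on $d$.

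For $m<m_0$ we have $1\le q_m\le m_0^2$ and $D_m\hat h_m\le h(x,x)$. The Gegenbauer polynomials normalized by $G_m(1)=1$ satisfy $zG_0=G_1$ and

$$zG_m=\frac{m+d-1}{2m+d-1}G_{m+1}+\frac{m}{2m+d-1}G_{m-1}\qquad(m\geq1).$$

So $z^m$ has mass at least $2^{-m}$ at degree $m$. Hence $D_m\hat h_m$ is at least $2^{-m}$ times the $m$-th Taylor coefficient of $h$, which is positive and independent of $d$. This gives (2) for all $m$. ∎
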